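# A WILKS INEQUALITY FOR CONVEX MODELS, WITH APPLICATION TO SHAPE-RESTRICTED FAILURE RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Likelihood ratio intervals under shape restrictions are usually calibrated by finding a pivotal limit, for one functional in one model at a time. We show that a pivot is not needed. In a convex model for i.i.d. data, the likelihood ratio interval for an arbitrary real functional, calibrated by $\chi^2_1$, covers the median of the maximum likelihood estimator with at least the nominal asymptotic probability. We assume that the estimated log-density is uniformly consistent and that an entropy integral tends to zero; boundedness of this integral is not enough. Observations from a region where consistency fails may be conditioned on, and the median is then a conditional one. We apply the method to a proportional hazards model with smooth, bounded, strictly monotone covariate effects and a monotone, unimodal or U-shaped baseline, whose turning point is known or can be estimated with error $o_p(n^{-2/15})$. For conditional hazards and relative risks at interior points we obtain the limit law of the estimator, and asymptotically valid intervals of length $O_p(n^{-1/3})$ that require no estimation of nuisance parameters.

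*Key words and phrases:* Entropy integral, isoperimetric inequality, likelihood ratio statistic, median bias, proportional hazards, shape restriction.

## 1. Introduction

A failure rate is often known to have a simple shape. It may rise as a device wears out, fall after surgery, or pass through a single peak. Such knowledge defines a maximum likelihood estimator (MLE) without any bandwidth. Banerjee (2008) showed that it also gives confidence intervals: the likelihood ratio statistic for the hazard at one point has a limit law that is free of nuisance parameters, so one table of quantiles serves for all hazards.

The hazard at one point is seldom all that is wanted. In the schizophrenia study analysed in that paper, risk depends both on a person's age and on the age of the father. Natural targets are the risk at a given pair of ages, the relative risk between two paternal ages, and the paternal age at which the relative risk passes a given level. The paper closes by calling for a theory of such regression models. A likelihood ratio interval can be written down for each target, but there is no critical value to go with it. Each new model and functional appears to need its own limit theorem, and the limit need not be a pivot.

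Here we show that the critical value of Wilks (1938) can be used in their place. Suppose that the model is convex, that the MLE is uniformly consistent, and that an entropy condition holds. Then, for every real functional, the interval calibrated by $\chi^2_1$ covers the median of the MLE with asymptotic probability at least the nominal one. The functional may be nonlinear or discontinuous, and its estimator may converge at any rate. To validate the interval for the true value, one has only to show that the unconstrained MLE is asymptotically as likely to fall above that value as below it. The MLE under the null hypothesis is never analysed. We carry out this programme for the regression problem above.

## 2. Background

For smooth functionals in semiparametric models, Murphy and van der Vaart (1997) obtained $\chi^2$ limits by means of least favorable submodels. The value of a monotone function at a point is not such a functional. Its MLE converges at rate $n^{1/3}$ to a multiple of $\mathbb Z=\operatorname{argmin}_s\{\mathbb B(s)+s^2\}$, where $\mathbb B$ is two-sided Brownian motion; see Huang and Wellner (1995) for hazards. Banerjee and Wellner (2001) found that the likelihood ratio statistic then has a non-standard pivotal limit $\mathbb D$. The same limit arises in monotone response models (Banerjee (2007)), for hazards (Banerjee (2008)), and for the baseline hazard of the Cox model (Nane (2015)).

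These proofs describe the constrained and unconstrained MLEs explicitly, and then remove the unknown constants by Brownian scaling. Both steps are hard to carry further. Doss and Wellner (2019) succeeded for the mode of a log-concave density, while for the value of a concave function Doss (2019) could prove only part of the corresponding conjecture. The limit also changes with the local smoothness of the function (Deng, Han and Zhang (2021)). Two general methods avoid limit laws by splitting the sample: the split likelihood ratio of Wasserman, Ramdas and Balakrishnan (2020), and the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024). The HulC makes median bias the quantity that governs coverage, and we take this point of view from it.

The Gaussian case suggests what to expect. Let $Y\sim N(\mu,I)$, let $\hat\mu(Y)$ be the projection of $Y$ on a closed convex set, and let $H$ be any subset of that set. If $\hat\mu(Y)\in H$, the projection inequality shows that the likelihood ratio statistic for $H$ at any other point $Y'$ is at most $|Y'-Y|^2$. By the Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)), the statistic is therefore at most $x^2$ with probability at least
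$$\Phi\big(\Phi^{-1}(P(\hat\mu\in H))+x\big).\tag{2.1}$$
We claim no novelty for this observation. Han, Sen and Shen (2022) use related gradient bounds to study global tests. Some allowance for bias is unavoidable even here: Batlle et al. (2024) refuted the Burrus conjecture, according to which $\chi^2_1$ calibration is always valid for linear functionals under positivity constraints.

Our main result is that (2.1) holds asymptotically for the likelihood of an i.i.d. sample, uniformly in $H$. We do not obtain it by approximating the log-likelihood by a Gaussian process. The error of such an approximation would have to be $o_p(1)$, while the maximized log-likelihood ratio is already of order $n^{1/3}$ for a monotone hazard. We prove an isoperimetric inequality for the sample itself. It needs an entropy condition that the Gaussian case does not, and we show that it can fail without that condition.

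Section 3 contains the general results, Section 4 treats hazard regression, and Section 5 discusses what is left open. Proofs are in the Appendix.

We close this section with some notation. Write $I=\Phi'\circ\Phi^{-1}$. This function is concave, vanishes at 0 and 1, and satisfies $I''=-1/I$. Put $c_\alpha=\Phi^{-1}(1-\alpha/2)$, so that $c_\alpha^2$ is the $1-\alpha$ quantile of $\chi_1^2$. The standard deviation of $m(X)$ is $\sigma(m)$, and $C$ denotes a constant that may change from line to line. Suprema are assumed to be measurable and to have measurable approximate maximizers.

Let $\mathcal M$ be a class of functions bounded in absolute value by $\delta$. Let $N_n(u,\mathcal M)$ be the number of balls of radius $u$, in the maximum norm, needed to cover $\{(m(x_1),\dots,m(x_{2n})):m\in\mathcal M\}$ for the worst choice of the points $x_i$. Set
$$\kappa_n(\mathcal M,\delta)=\int_0^\delta\{1+\log N_n(u,\mathcal M)\}^{1/2}\,du .$$
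Note that $\kappa_n\ge\delta$. For uniformly bounded monotone functions, counting step functions gives $\log N_n(u)\le Cu^{-1}\log(en)$. We also use the following form of the central limit theorem.

**Lemma 2.1.** *If $U_1,\dots,U_N$ are i.i.d. with mean 0 and variance $\sigma^2>0$, the $L_1$ Wasserstein distance between the law of $\sum U_i/(\sigma\sqrt N)$ and $N(0,1)$ is at most $E|U_1|^3/(\sigma^3\sqrt N)$.*

See Goldstein (2010).

## 3. The Likelihood Ratio Method

**The model.** Let $X_1,\dots,X_n$ be i.i.d. Let $\Theta_n$ be a convex set, and let $p_\vartheta$, $\vartheta\in\Theta_n$, be densities that depend affinely on $\vartheta$. Every ingredient may change with $n$. Write $\ell_n(\vartheta)=\sum_i\log p_\vartheta(X_i)$, and let $\hat\vartheta_n$ be any maximizer, with $\ell_n(\hat\vartheta_n)$ finite. For $H\subset\Theta_n$ the likelihood ratio statistic is
$$2\log\xi_n(H)=2\Big\{\ell_n(\hat\vartheta_n)-\sup_{\vartheta\in H}\ell_n(\vartheta)\Big\}.$$

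Shape-restricted estimators have spikes at boundaries and modes, so we ask for consistency only on a subset $\mathcal X_n$ of the sample space. Observations in $\mathcal X_n$ are called *regular* and the others *exceptional*. The $\sigma$-field $\mathcal E_n$ records which observations are exceptional, and their values. It is trivial when $\mathcal X_n$ is the whole space. The statistic uses all the observations; $\mathcal X_n$ enters only the analysis.

Given a positive function $p^*$, ordinarily the true density, and $\delta_n>0$, put
$$\Theta_n^\circ=\{\vartheta\in\Theta_n:|\log(p_\vartheta/p^*)|\le\delta_n\text{ on }\mathcal X_n\}.$$
Let $\mathcal M_n$ consist of the functions $\log(p_\vartheta/p^*)$, $\vartheta\in\Theta_n^\circ$, restricted to $\mathcal X_n$. There are two conditions.

(i) $P(\hat\vartheta_n\in\Theta_n^\circ)\to1$.

(ii) $\kappa_n(\mathcal M_n,\delta_n)\to0$.

**Theorem 3.1.** *Assume* (i) *and* (ii), *and fix $x>0$. There are random variables $\varepsilon_n=o_p(1)$ such that, for every $H\subset\Theta_n$,*
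$$P\big(2\log\xi_n(H)\le x^2\mid\mathcal E_n\big)\ \ge\ \Phi\Big(\Phi^{-1}\big(P(\hat\vartheta_n\in H\mid\mathcal E_n)\big)+x\Big)-\varepsilon_n .\tag{3.1}$$
*The set $H$ may depend on $\mathcal E_n$, and $\varepsilon_n$ does not depend on $H$.*

**Remark.** The set $H$ need not be convex or smooth, and the model need not be correct. The conditions ask for little in the way of rates. For bounded monotone densities, with $p^*$ bounded away from zero on $\mathcal X_n$, condition (ii) holds once $\delta_n\log n\to0$. The bound (3.1) cannot be improved, since by Wilks' theorem it is an asymptotic equality for a one-sided hypothesis about a binomial proportion.

**Construction of confidence sets.** For a real functional $\psi$, let $C_n(\psi)$ be the smallest closed interval containing
$$\big\{\psi(\vartheta):2\{\ell_n(\hat\vartheta_n)-\ell_n(\vartheta)\}\le c_\alpha^2\big\}.$$
This is the usual profile likelihood interval with the $\chi^2_1$ critical value.

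**Corollary 3.1.** *Suppose that* (3.1) *holds for each $x>0$. Let $\psi_n$ be arbitrary real functionals, let $\hat\psi_n=\psi_n(\hat\vartheta_n)$, and let $\theta_n$ be constants or $\mathcal E_n$-measurable variables.*

(a) *If $P(\hat\psi_n\le\theta_n\mid\mathcal E_n)$ and $P(\hat\psi_n\ge\theta_n\mid\mathcal E_n)$ are both at least $1/2-o_p(1)$, then*
$$\liminf_{n\to\infty} P(\theta_n\in C_n(\psi_n))\ge1-\alpha .$$
*In particular, this holds when $\theta_n$ is a median of $\hat\psi_n$ given $\mathcal E_n$.*

(b) *In general, with $b_n=\Phi^{-1}(P(\hat\psi_n\le\theta_n\mid\mathcal E_n))$,*
$$P(\theta_n\in C_n(\psi_n))\ge E\{\Phi(b_n+c_\alpha)-\Phi(b_n-c_\alpha)\}-o(1).$$

By part (b), coverage is at least that of the normal interval around a normal estimator with the same median bias. If the MLE falls below the truth with conditional probability 0.6, a nominal 95% interval still has asymptotic coverage above 94%.

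**Mixtures.** Suppose the data have a density $p_Q(x)=\int k(x,y)\,dQ(y)$ on $[0,1]^s$, with $y$ in a compact metric space. Let $k$ be continuous and positive, and let the densities $k(\cdot,y)$ form a bounded set in a Hölder space of order $\gamma>s/2$. The log-densities have supremum-norm entropy $O(u^{-s/\gamma})$. Hence the MLE is Hellinger consistent, and so, by equicontinuity, uniformly consistent. Conditions (i) and (ii) hold with no exceptional observations, for some $\delta_n\to0$. Corollary 3.1 then applies to every functional of $Q$, including its quantiles, whether or not the MLE has a limit law.

**The entropy condition.** Convexity and consistency alone do not give (3.1), and neither does a bounded entropy integral.

**Proposition 3.1.** *For every $\epsilon>0$ there is a sequence of correctly specified convex models, with no exceptional observations, in which* (i) *holds with $\delta_n=O(n^{-1/3})$ and $\kappa_n(\mathcal M_n,\delta_n)=O(1)$, and in which some linear functionals $\psi_n$ satisfy*
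$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathbb R}P(\theta\in C_n(\psi_n))\le\epsilon .$$

**Other criteria.** Theorem 3.1 comes from a finite-sample inequality, which we also need for hazard regression. Let $X_1,\dots,X_n$ be i.i.d., let $\Theta$ be any set, and let
$$\mathbb L(\vartheta)=L_0(\vartheta)+\sum_{i=1}^n m_\vartheta(X_i),\qquad\vartheta\in\Theta .$$
Here $L_0$ is real, nonrandom and bounded above, and $|m_\vartheta|\le\delta$. Put $\mathcal M=\{m_\vartheta\}$, $D(\vartheta)=\sup\mathbb L-\mathbb L(\vartheta)$ and $D_H=\inf_{H}D$.

**Theorem 3.2.** *For each $x>0$ there is a universal function $\omega_x$, with $\omega_x(\rho)\to0$ as $\rho\to0$, such that the following holds. Suppose that $\kappa_n(\mathcal M,\delta)\le\rho$. Suppose also that, for a random variable $R\ge0$ with $ER\le\rho$ and all $\vartheta,\vartheta'\in\Theta$,*
$$\sqrt n\,\sigma(m_\vartheta-m_{\vartheta'})\le(1+\rho)\Big\{\sqrt{2D(\vartheta)}+\sqrt{2D(\vartheta')}\Big\}+R .\tag{3.2}$$
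*Then, for every $H\subset\Theta$,*
$$P(2D_H\le x^2)\ge\Phi\big(\Phi^{-1}(P(D_H=0))+x\big)-\omega_x(\rho).$$

Condition (3.2) is a one-sided form of the information identity. It says that the curvature of the criterion at its maximum is at least the variance of its increments.

## 4. Hazard Regression under Shape Restrictions

### 4.1. The model

We observe $n$ i.i.d. copies of $X=(T,\Delta,Z,W)$. Here $T\le1$ is a right-censored lifetime and $\Delta$ is the failure indicator. The covariate $Z$ takes values in $[0,1]^d$, $d\ge0$. The covariate $W$ takes values in a finite set that spans $\mathbb R^q$, and its first coordinate is 1. Censoring is independent of the lifetime given $(Z,W)$. With $u=(u_0,\dots,u_d,w)=(t,z,w)$, the model for the conditional hazard is
$$\log\lambda(t\mid z,w)=g(u)=\beta^\top w+\sum_{j=0}^d g_j(u_j).$$

The class $\mathcal G_n$ is defined as follows. Each covariate effect $g_j$, $j\ge1$, is monotone in a stated direction. The baseline $g_0$ is monotone in a stated direction, or unimodal about $M_n$, or U-shaped about $M_n$. Constants are fixed by $g_j(a_j)=0$ for chosen points $a_j\in(0,1)$. Finally, $|\beta_k|\le B$ and $|g_j|\le B$ for a fixed $B$. The class is convex, and the log-likelihood
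$$\ell_n(g)=\sum_{i=1}^n\Big\{\Delta_i\,g(T_i,Z_i,W_i)-\int_0^{T_i}e^{g(t,Z_i,W_i)}dt\Big\}$$
is concave on it. Let $\hat g_n$ be any maximizer, and define $\xi_n$ and $C_n$ as in Section 3. We make three assumptions.

(H1) If $p$ is the density of $(Z,W)$, the function $y(u)=P(T\ge t\mid z,w)\,p(z,w)$ is continuous and positive on its compact domain.

(H2) The true log-hazard $g^*$ has the above form, shapes and normalization, with $|\beta_k^*|<B$ and $|g_j^*|<B$. Each $g_j^*$ has a Lipschitz derivative that does not vanish on $(0,1)$, except at the turning point $M\in(0,1)\setminus\{a_0\}$ of a unimodal or U-shaped baseline.

(H3) If there is a turning point, then $M_n$ is nonrandom and $M_n-M=O(n^{-2/15})$.

Let $\nu$ be the measure with density $ye^{g^*}$, and let $\nu_j$ be its marginal density in the coordinate $u_j$. Call $u$ *admissible* if $u_j\in(0,1)\setminus\{a_j\}$ for all $j$, and $u_0\ne M$.

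Put $\delta_n=n^{-1/5}$ and $K_j=[\delta_n,1-\delta_n]$. If there is a turning point, remove $(M_n-\delta_n,M_n+\delta_n)$ from $K_0$. An individual is regular if $Z_j\in K_j$ for all $j\ge1$, and either $\Delta=0$ or $T\in K_0$. This defines $\mathcal E_n$.

### 4.2. Limit law and confidence intervals

**Theorem 4.1.** *Under* (H1)–(H3), *inequality* (3.1) *holds with $\mathcal G_n$ and $\hat g_n$ in place of $\Theta_n$ and $\hat\vartheta_n$.*

To use it we need the median bias, which the next result supplies.

**Theorem 4.2.** *Assume* (H1)–(H3). *Jointly for any finite set of admissible points $u$,*
$$n^{1/3}\{\hat g_n(u)-g^*(u)\}\to_d\sum_{j=0}^d\Big(\frac{4|g_j^{*\prime}(u_j)|}{\nu_j(u_j)}\Big)^{1/3}\mathbb Z_{j,u_j},$$
*where the $\mathbb Z_{j,x}$ are independent copies of $\mathbb Z$. The same limit holds conditionally on any events $E_n\in\mathcal E_n$ with $\liminf P(E_n)>0$.*

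Each component thus behaves as if the others were known. Mammen and Yu (2007) proved such a property for additive isotonic least squares, and Ren (2026) treats lattice designs. Monotone covariate effects in the Cox model were studied by Chung et al. (2018). Lang, Liu and Qin (2024) consider efficient estimation of the linear part of a shape-restricted additive Cox model.

The limit in Theorem 4.2 generally involves several unknown scales, and Brownian scaling can remove only one. The next theorem needs none of them.

**Theorem 4.3.** *Assume* (H1)–(H3). *Let $\psi(g)=\Psi(g(u^1),\dots,g(u^k))$, where the points $u^i$ are admissible and $\Psi$ is differentiable at the true values. Suppose that, for some $j$ and $x$, the partial derivatives $\partial_i\Psi$ with $u_j^i=x$ have a nonzero sum there. Then*
$$\liminf_{n\to\infty}P\big(\psi(g^*)\in C_n(\psi)\big)\ge1-\alpha ,$$
*and both ends of $C_n(\psi)$ are within $O_p(n^{-1/3})$ of $\psi(g^*)$.*

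*If $g_1$ is increasing, the coverage statement also holds for the threshold $\psi(g)=\inf\{z:g_1(z)-g_1(z_0)>c\}\wedge1$, provided $z_0$ and $\psi(g^*)$ are distinct points of $(0,1)\setminus\{a_1\}$.*

The theorem covers the three targets of Section 1, with age as $t$ and paternal age as $z_1$.

**Unknown turning point.** Let $\tilde M$ be any estimator, computed from the same data, with $\tilde M-M=o_p(n^{-2/15})$. Take in turn as $M_n$ the two consecutive multiples of $n^{-2/15}$ that enclose $\tilde M$, and report the smallest interval containing both results. With probability tending to one, the multiple nearest to $M$ is one of the two, and the other is adjacent to it. These are nonrandom sequences satisfying (H3), so the conclusions of Theorem 4.3 continue to hold.

## 5. Conclusion

In a convex model satisfying (i) and (ii), calibrating a likelihood ratio interval reduces to bounding the median bias of the unconstrained MLE. When that estimator has a symmetric continuous limit law, also conditionally on the exceptional observations, the $\chi^2_1$ quantile is valid.

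The price is that the interval may be conservative. For one value of a monotone hazard the 95% quantile of $\mathbb D$ is about 2.3, against 3.84 for $\chi_1^2$, so an exact pivot is preferable where one is known. Our results are asymptotic, and we have not studied their accuracy in small samples.

Several problems remain. We treat real functionals only, and do not know whether $\chi_k^2$ plays the same role for $k$ functionals jointly. We have not established median unbiasedness for the coefficients $\beta$. Finally, unimodal hazards with a free mode do not form a convex class. The method therefore does not reach the joint confidence sets for the mode and the modal value asked for by Banerjee (2008).

## Appendix

We write the proofs as if suprema were attained. Otherwise one uses $\varepsilon$-maximizers, which add terms that vanish as $\varepsilon\to0$ with $n$ fixed. We abbreviate van der Vaart and Wellner (1996) to VW.

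Consider first the setting of Theorem 3.2, and write $\kappa=\kappa_n(\mathcal M,\delta)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. Let $X_1',\dots,X_n'$ be an independent copy of the sample. A superscript $(k)$ means that $X_k$ has been replaced by $X_k'$. For nonempty $H$, let $F_H=\sup_H\mathbb L$, and let $\hat m_H$ be the function $m_\vartheta$ at a maximizer over $H$. The gain from refitting after one observation is changed is
$$\gamma_k^H=F_H-F_H^{(k)}-\hat m_H^{(k)}(X_k)+\hat m_H^{(k)}(X_k').$$
The first lemma shows that these gains are negligible in aggregate, whatever $H$ and $L_0$ may be. The device of conditioning on pairs of observations is that of Steinke and Zakynthinou (2020).

**Lemma A.1.** *We have $\gamma_k^H\ge0$ and $\sum_{k=1}^nE\{E(\gamma_k^H\mid\mathcal F_k)^2\}\le(48\kappa)^2$.*

**Proof.** Drop $H$ from the notation. Evaluating each of the two criteria at the maximizer of the other gives
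$$0\le\gamma_k\le\bar\gamma_k:=\{\hat m(X_k)-\hat m(X_k')\}-\{\hat m^{(k)}(X_k)-\hat m^{(k)}(X_k')\}.$$
Generate the data from i.i.d. variables $X_k^+,X_k^-$ and independent random signs $\epsilon_k$, by setting $X_k=X_k^{\epsilon_k}$ and $X_k'=X_k^{-\epsilon_k}$. Let $\mathcal S$ be generated by all the $X_k^\pm$. Put
$$\hat a_k=\hat m(X_k^+)-\hat m(X_k^-),\qquad\phi_k=E(\epsilon_k\hat a_k\mid\mathcal S,\epsilon_1,\dots,\epsilon_{k-1}).$$
The variable $\bar\gamma_k$ is the sum of the values of $\epsilon_k\hat a_k$ at $\epsilon_k=1$ and at $\epsilon_k=-1$. Hence $E(\bar\gamma_k\mid\mathcal S,\epsilon_1,\dots,\epsilon_k)=2\phi_k$. By Jensen's inequality, $E\{E(\gamma_k\mid\mathcal F_k)^2\}\le4E\phi_k^2$.

Now condition on $\mathcal S$, and put $s^2=\sum_kE\phi_k^2=E\sum_k\phi_k\epsilon_k\hat a_k$. Let $a$ be a fixed vector with $\max_k|a_k|\le r$. Since $\phi_k$ is predictable, for $t>0$,
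$$E\exp\Big(t\sum_k\phi_k\epsilon_ka_k-\tfrac12t^2r^2\sum_k\phi_k^2\Big)\le1 .$$
For a finite set $\mathcal B$ of such vectors, Jensen's inequality and optimization over $t$ give
$$E\max_{a\in\mathcal B}\sum_k\phi_k\epsilon_ka_k\le rs\sqrt{2\log|\mathcal B|}.$$

With $u_j=2^{-j}\delta$, the possible values of $\hat a$ are covered by $N_n(u_j,\mathcal M)$ balls of radius $2u_j$. For $j=0$ the single ball centered at 0 suffices. Write $\hat a$ as the sum of the differences between its successive centers. The $j$th difference has norm at most $6u_j$ and takes at most $N_n(u_j,\mathcal M)^2$ values. Therefore
$$s^2\le12s\sum_{j\ge1}u_j\sqrt{\log N_n(u_j,\mathcal M)}\le24\kappa s ,$$
so that $s\le24\kappa$. ∎

**Proof of Theorem 3.2.** We prove an approximate form of the functional isoperimetric inequality of Bobkov (1997). Steps 2 and 3 adapt the heat semigroup proof of Ledoux (1998) to the Doob martingale of the sample. For other proofs of this type see Bakry and Ledoux (1996) and Barthe and Maurey (2000).

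We may assume that $H$ is nonempty. Fix $y,h>0$ and $0<\eta<1/2$. Let $\varphi$ equal 1 on $[0,y]$, equal 0 on $[y+h,\infty]$, and be linear in between. Put
$$\chi(t)=\eta+(1-2\eta)\varphi\big(\sqrt{2t_+}\big),\qquad K=\frac1{hy},\qquad\tau=4K\delta ,$$
and suppose that $\tau<\eta$. The function $\chi$ is $K$-Lipschitz. Its Lipschitz constant on $[t-4\delta,t+4\delta]$ is at most
$$\chi^*(t)=K\,1\{y^2-8\delta\le2t\le(y+h)^2+8\delta\}.$$
Define
$$f=\chi(D_H),\quad f_k=E(f\mid\mathcal F_k),\quad\sigma_k^2=\operatorname{Var}(f_k\mid\mathcal F_{k-1}),$$
$$v=\hat m_\Theta-\hat m_H,\quad G=\sqrt n\,\chi^*(D_H)\,\sigma(v).$$
Changing one observation changes $D_H=F_\Theta-F_H$ by at most $4\delta$. Hence $|f_k-f_{k-1}|\le\tau$.

*Step 1: a gradient bound.* By the definition of the gains,
$$D_H=D_H^{(k)}+v^{(k)}(X_k)-v^{(k)}(X_k')+\gamma_k^\Theta-\gamma_k^H .$$
Thus $\tilde f=\chi\big(D_H^{(k)}+v^{(k)}(X_k)-v^{(k)}(X_k')\big)$ satisfies $|f-\tilde f|\le K(\gamma_k^\Theta+\gamma_k^H)$.

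Neither $D_H^{(k)}$ nor $v^{(k)}$ depends on $X_k$. With all other variables fixed, the standard deviation of $\tilde f$ as a function of $X_k$ is therefore at most $\chi^*(D_H^{(k)})\sigma(v^{(k)})$. Integrate over $X_k',X_{k+1},\dots,X_n$, and use Minkowski's inequality and Lemma A.1. This gives
$$\sigma_k\le n^{-1/2}E(G\mid\mathcal F_{k-1})+s_k,\qquad\sum_kEs_k^2\le CK^2\kappa^2,\tag{A.1}$$
where $s_k^2=K^2E\{E(\gamma_k^\Theta+\gamma_k^H\mid\mathcal F_k)^2\mid\mathcal F_{k-1}\}$.

*Step 2: a reverse bound.* With $N=n-k+1$, we claim that
$$\sqrt N\sigma_k\le I(f_{k-1})+\sqrt\tau .\tag{A.2}$$
Condition on $\mathcal F_{k-1}$, and assume $\sigma_k>0$. Write $f_k-f_{k-1}=U(X_k)$, and put $S=\sum_{j\ge k}U(X_j)/(\sqrt N\sigma_k)$. Since $f$ is symmetric in the observations, $E(fS)=\sqrt N\sigma_k$. Since $0\le f\le1$, we have $E(fS)\le E(S-c)_++cf_{k-1}$ for every $c$.

Take $c=-\Phi^{-1}(f_{k-1})$. For a standard normal $S$ the last bound would equal $I(f_{k-1})$. Lemma 2.1 and $|U|\le\tau$ therefore give
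$$\sqrt N\sigma_k\le I(f_{k-1})+\frac{\tau}{\sqrt N\sigma_k},$$
which implies (A.2).

*Step 3: summation.* If $p\in[\eta,1-\eta]$ and $|p'-p|\le\tau$, concavity gives $I(p')\ge(1-\tau/\eta)I(p)$. Taylor's formula and $I''=-1/I$ then yield
$$(1-\tau/\eta)\{I(Ef)-EI(f)\}\le\frac12\sum_{k=1}^nE\frac{\sigma_k^2}{I(f_{k-1})}.$$
Bound one factor $\sigma_k$ by (A.1). In the term containing $G$, bound the other factor by (A.2), and use $\sum_{N\le n}(nN)^{-1/2}\le2$. In the term containing $s_k$, use the Cauchy–Schwarz inequality and $\sum_kE\sigma_k^2=\operatorname{Var}f\le1$. The result is
$$(1-\tau/\eta)\{I(Ef)-EI(f)\}\le\Big(1+\frac{\sqrt\tau}{I(\eta)}\Big)EG+\frac{CK\kappa}{I(\eta)}.\tag{A.3}$$
Condition (3.2), applied to the two maximizers, gives
$$EG\le K(1+\rho)\{(y+h)^2+8\delta\}^{1/2}\,P\big(y^2-8\delta\le2D_H\le(y+h)^2+8\delta\big)+K\rho .\tag{A.4}$$

*Step 4: passage to the limit.* If no function $\omega_x$ exists, there is a sequence of problems with $\rho\to0$ in which the asserted bound, without its error term, fails by a fixed amount. Along a subsequence, $P(D_H=0)\to p$, and $\sqrt{2D_H}$ converges in law on $[0,\infty]$ to a variable $r$ with distribution function $\Gamma$. Necessarily $p>0$, and $\Gamma(0)\ge p$.

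Since $\delta\le\kappa\le\rho$, we may pass to the limit in (A.3) and (A.4), and then let $\eta\to0$. This gives
$$I(E\varphi(r))\le EI(\varphi(r))+\frac{y+h}{hy}P(y\le r\le y+h).$$
Here $EI(\varphi(r))\le P(y\le r\le y+h)$. Letting $h\to0$ shows that $I(\Gamma(y))\le\Gamma'(y)$ at every $y>0$ where $\Gamma$ is differentiable.

If $\Gamma(x-)<1$, the nondecreasing function $\Phi^{-1}\circ\Gamma$ therefore has derivative at least 1 almost everywhere on $(0,x)$. So in every case $\Gamma(x-)\ge\Phi(\Phi^{-1}(p)+x)$. Since $\liminf P(2D_H\le x^2)\ge\Gamma(x-)$, we have a contradiction. ∎

To check (3.2) we must compare empirical and true second moments. The next lemma is a variant of bounds of Srebro, Sridharan and Tewari (2010), proved by the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma A.2.** *Let $\mathcal V$ be a class of functions bounded by $\delta$ and containing 0, and let $\kappa=\kappa_n(\mathcal V,\delta)$. For $0<\epsilon\le1$,*
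$$E\sup_{v\in\mathcal V}\Big\{nEv(X)^2-(1+\epsilon)\sum_{i=1}^nv(X_i)^2\Big\}\le C\kappa^2/\epsilon .$$

**Proof.** Write $v_i=v(X_i)$ and $v_i'=v(X_i')$. We have
$$v_i'^2-(1+\epsilon)v_i^2=(1+\epsilon/2)(v_i'^2-v_i^2)-(\epsilon/2)(v_i'^2+v_i^2).$$
Symmetrization with random signs $\epsilon_i$ bounds the left side of the lemma by
$$2E\sup_v\sum_i\{(1+\epsilon/2)\epsilon_iv_i^2-\epsilon v_i^2/2\}.$$
Condition on the sample. Let $s_j=2^j\kappa/\epsilon$, and let $Y_j$ be the supremum of $|\sum_i\epsilon_iv_i^2|$ over $\{v:\sum_iv_i^2\le s_j^2\}$. On this set the process is sub-Gaussian for the metric $2s_j\max_i|v_i-\tilde v_i|$. Dudley's inequality (VW, Corollary 2.2.5) gives $EY_j^3\le C(\kappa s_j)^3$.

The supremum is at most $2Y_0+\sum_{j\ge1}(2Y_j-\epsilon s_j^2/8)_+$. Since $(t-a)_+\le t^3/a^2$ for $t\ge0$, the $j$th term has expectation at most $C2^{-j}\kappa^2/\epsilon$. ∎

**Proof of Theorem 3.1.** Condition on $\mathcal E_n$. The $n'\le n$ regular observations are then i.i.d. On the convex set $\Theta_n^\circ$, the log-likelihood equals $\mathbb L$ up to a constant, with $m_\vartheta=\log(p_\vartheta/p^*)$ and with $L_0$ the log-likelihood of the exceptional observations. Discard the parameters with $L_0=-\infty$.

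Let $\pi_n=P(\hat\vartheta_n\notin\Theta_n^\circ\mid\mathcal E_n)$, which is $o_p(1)$ by (i). If no parameter remains, or if $L_0$ is unbounded above, then $\pi_n=1$, and we take $\varepsilon_n=1$.

For $0<s<1$, the second derivative of $v\mapsto\log(1-s+se^v)$ is at least $s(1-s)e^{-|v|}$. Apply this, with $v=m_{\vartheta'}-m_\vartheta$, to each regular observation, and use concavity for the others. We get
$$\sup\mathbb L\ge\mathbb L((1-s)\vartheta+s\vartheta')\ge(1-s)\mathbb L(\vartheta)+s\mathbb L(\vartheta')+\tfrac12s(1-s)V,\tag{A.5}$$
where $V=e^{-2\delta_n}\sum_{\rm reg}v(X_i)^2$. Thus $V\le2D(\vartheta)/s+2D(\vartheta')/(1-s)$. Optimizing over $s$,
$$\sqrt V\le\sqrt{2D(\vartheta)}+\sqrt{2D(\vartheta')}.\tag{A.6}$$

Write $\kappa$ for the quantity in (ii). The differences $v$ form a class with entropy integral at most $3\kappa$. Lemma A.2, with $\epsilon=\kappa$, gives $n'\sigma(v)^2\le(1+\kappa)\sum_{\rm reg}v(X_i)^2+R^2$ for all $v$, where $ER^2\le C\kappa$. Hence the conditions of Theorem 3.2 hold with $\rho_n=C\sqrt\kappa\to0$.

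On the event $\hat\vartheta_n\in\Theta_n^\circ$ we have $\log\xi_n(H)\le D_{H\cap\Theta_n^\circ}$, and the latter vanishes if also $\hat\vartheta_n\in H$. The left side of (3.1) is therefore at least
$$\Phi\Big(\Phi^{-1}\big(\{P(\hat\vartheta_n\in H\mid\mathcal E_n)-\pi_n\}_+\big)+x\Big)-\omega_x(\rho_n)-\pi_n .$$
Since $p\mapsto\Phi(\Phi^{-1}(p)+x)$ is uniformly continuous on $[0,1]$, the theorem follows. ∎

**Proof of Corollary 3.1.** Fix $x<c_\alpha$. If $2\log\xi_n(H)\le x^2$ for $H=\{\psi_n\le\theta_n\}$, the lower end of $C_n(\psi_n)$ is at most $\theta_n$. The same holds for the upper end with $H=\{\psi_n\ge\theta_n\}$. Put $b_n'=\Phi^{-1}(P(\hat\psi_n\ge\theta_n\mid\mathcal E_n))$. By (3.1),
$$P(\theta_n\notin C_n(\psi_n)\mid\mathcal E_n)\le\Phi(-x-b_n)+\Phi(-x-b_n')+o_p(1).$$
In case (a), both $b_n$ and $b_n'$ are at least $-o_p(1)$. In general $b_n'\ge-b_n$. Take expectations, and let $n\to\infty$ and then $x\uparrow c_\alpha$. ∎

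**Proof of Proposition 3.1.** Fix $L>0$, and put $s=\lceil Ln^{2/3}\rceil$ and $k=n/s$. On $\{1,\dots,s\}\times\{-1,1\}$ consider the model
$$p_a(j,\epsilon)=\frac{1+\epsilon a_j}{2s},\qquad a\in\Big[\frac3{8k},\frac5{8k}\Big]^s,$$
with true value $a_j=1/(2k)$. Let $\psi_n(a)=\sum_ja_j$. We can take $\delta_n=C/k$ and $\Theta_n^\circ=\Theta_n$. Then $N_n(u)\le(C\delta_n/u)^s$, so $\kappa_n\le C\sqrt s/k=O(1)$.

Let $n_j$ be the count in cell $j$, and $S_j$ the sum of the signs there. With probability tending to one, $2/3\le n_j/k\le6/5$ for all $j$, and then $n_ja_j\in[1/4,3/4]$ throughout the model. As $S_j$ is an integer, the derivative
$$\partial\ell_n/\partial a_j=(S_j-n_ja_j)/(1-a_j^2)$$
has constant sign and absolute value at least $1/4$. It follows that $C_n(\psi_n)$ lies within $2c_\alpha^2$ of $\hat\psi_n$, and that
$$\hat\psi_n=\frac{3s}{8k}+\frac{\#\{j:S_j>0\}}{4k}.$$
Given the counts, the events $S_j>0$ are independent, with probabilities tending uniformly to $1/2$. So $\hat\psi_n$ is conditionally asymptotically normal with variance $L^3/64$. Every fixed point is therefore covered with probability at most $Cc_\alpha^2L^{-3/2}+o(1)$, uniformly in the point. Take $L$ large. ∎

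We turn to Section 4, and assume (H1)–(H3). For a function $k$ of $u$, write
$$\mathbb N_nk=\frac1n\sum_i\Delta_ik(T_i,Z_i,W_i),\qquad\mu_nk=\frac1n\sum_i\int_0^{T_i}k(t,Z_i,W_i)\,dt .$$
Their expectations are $\nu k$ and $\mu k$, where $\mu$ has density $y$. Let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure times counting measure. By (H1) it is equivalent to the norms of $L_2(\mu)$ and $L_2(\nu)$. For $g\in\mathcal G_n$ we use the orthogonal decomposition
$$g-g^*=\bar\beta^\top w+\sum_j\bar g_j(u_j),\qquad\int_0^1\bar g_j=0 .$$

Bounded monotone functions have $L_2$ bracketing entropy $O(1/u)$ (VW, Theorem 2.7.5). We combine this with VW, Lemma 3.4.2. For a uniformly bounded class with $L_2$ norms at most $r$ and bracketing integral $\tilde J=\int_0^r(1+\log N_{[\,]})^{1/2}$, that lemma bounds the expected supremum of the empirical process by
$$C\tilde J\{1+\tilde J/(r^2\sqrt n)\}.\tag{A.7}$$

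**Lemma A.3.** *Uniformly over $g\in\mathcal G_n$ with $2\{\ell_n(\hat g_n)-\ell_n(g)\}\le c_\alpha^2$,*
$$|\bar\beta|+\sum_j\|\bar g_j\|=O_p(n^{-1/3}),\qquad|\beta-\beta^*|+\sum_j\sup_{K_j}\big(|\bar g_j|+|g_j-g_j^*|\big)=O_p(n^{-2/9}).$$

**Proof.** Let $m_g$ be the contribution of one individual to $\ell_n(g)-\ell_n(g^*)$. Then $Em_g\le-c\|g-g^*\|^2$ for some $c>0$, and $Em_g^2\le C\|g-g^*\|^2$. The class of all $m_g$ is bounded and has bracketing entropy $O(1/u)$.

Replace $g_0^*$ by the constant $g_0^*(M)$ between $M$ and $M_n$. The result is an element $g^n$ of $\mathcal G_n$ with $\|g^n-g^*\|^2\le C|M_n-M|^5=O(n^{-2/3})$. If there is no turning point, take $g^n=g^*$. Hence every $g$ in the lemma satisfies $\ell_n(g)\ge\ell_n(g^*)-O_p(n^{1/3})$. By (A.7) with $\tilde J\le C\sqrt r$, the rate theorem (VW, Theorem 3.2.5) gives $\|g-g^*\|=O_p(n^{-1/3})$. This is the first assertion.

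For $x\in K_j$, the function $g_j$ is monotone on $[x-\delta_n,x+\delta_n]$, and $g_j^*$ is Lipschitz. So if $|\bar g_j(x)|=A$, then $|\bar g_j|\ge A/2$ on an interval of length $\min(\delta_n,A/C)$. Therefore
$$A\le C\max\big(\|\bar g_j\|^{2/3},\,\delta_n^{-1/2}\|\bar g_j\|\big)=O_p(n^{-2/9}).$$
The remaining bounds follow from $g_j-g_j^*=\bar g_j-\bar g_j(a_j)$. ∎

**Proof of Theorem 4.1.** Let $\mathcal U_n=\{u:u_j\in K_j\text{ for all }j\}$, and let
$$\mathcal G_n^\circ=\{g\in\mathcal G_n:|g-g^*|\le\delta_n\text{ on }\mathcal U_n\}.$$
This set is convex, and by Lemma A.3 it contains $\hat g_n$ with probability tending to one. As in the proof of Theorem 3.1, it suffices to verify the conditions of Theorem 3.2 on $\mathcal G_n^\circ$, given $\mathcal E_n$. Write $E'$ for expectation under the law of a regular individual, and $n'$ for the number of such individuals.

The complement of $K_0$ has length at most $4\delta_n$, so $|m_g|\le C\delta_n$ on regular individuals. On any $2n$ individuals, $m_g$ is determined to within $Cu$ once we specify, to within $u$, the vector $\beta$, the values of the $g_j$ at the observed coordinates, and $g_0$ as an element of $L_1$. Hence $\log N_n(u)\le Cu^{-1}\log(en)$, and $\kappa_n\le C(\delta_n\log n)^{1/2}$.

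Let $\lambda^\circ=e^{g^*}$ on $\mathcal U_n$. Elsewhere let $\lambda^\circ$ be a positive constant below every $e^g$, $g\in\mathcal G_n$. For $g,g'\in\mathcal G_n^\circ$ put
$$f=g-g',\qquad Q_f(X)=\int_0^T(f^2\lambda^\circ)(t,Z,W)\,dt .$$
The inequality $(1-s)e^a+se^b-e^{(1-s)a+sb}\ge\frac12s(1-s)e^{a\wedge b}(a-b)^2$ gives (A.5), and hence (A.6), with $V=e^{-\delta_n}\sum_{\rm reg}Q_f(X_i)$.

Next we compare $E'Q_f$ with the variance. Let $\tilde N$ be the counting process martingale of an individual. For a regular individual,
$$m_g-m_{g'}=\int f1_{\mathcal U_n}\,d\tilde N+\int_0^T\{f1_{\mathcal U_n}e^{g^*}-(e^g-e^{g'})\}\,dt .$$
The last integrand is at most $C\delta_n|f|$ in absolute value for $t\in K_0$, and at most $C|f|$ otherwise. The square of that integral is thus at most $C\delta_nQ_f$.

By the martingale isometry, the first integral has second moment at most $E[Q_f1\{Z_j\in K_j,\ j\ge1\}]$. Given the covariates and $T\ge t$, the chance of a failure outside $K_0$ is at most $C\delta_n$. So this moment is at most $(1+C\delta_n)E[Q_f1_{\rm reg}]$. Consequently
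$$E'(m_g-m_{g'})^2\le(1+C\sqrt{\delta_n})\,E'Q_f .$$

Finally, for each $t$, apply Lemma A.2 to the functions $1\{T\ge t\}(f\sqrt{\lambda^\circ})(t,Z,W)$ of a regular individual. Their squared entropy integral is at most $C\delta_n\log n$ for $t\in K_0$, and at most $C\log n$ otherwise. Take $\epsilon=(\delta_n\log n)^{1/2}$ and integrate over $t$. For all $f$ we obtain
$$n'E'Q_f\le(1+\epsilon)\sum_{\rm reg}Q_f(X_i)+R^2,\qquad E(R^2\mid\mathcal E_n)\le C\epsilon .\tag{A.8}$$
The conditions of Theorem 3.2 therefore hold with $\rho_n=C(\delta_n\log n)^{1/4}$. ∎

**Proof of Theorem 4.2.** In this proof $\bar\beta$ and $\bar g_j$ refer to $\hat g_n$, whose components we write as $\hat g_j$. Put $f=\hat g_n-g^*$ and $f_{-j}=f-\bar g_j$. Statements about $\hat g_n$ hold with probability tending to one. Step 1 uses score equations as in Huang (2002), and Step 2 is the switching argument of Groeneboom (1985).

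*Step 1: smooth averages of the error are negligible.* Let $J\subset(0,1)$ be a compact interval that excludes $a_j$ and, for $j=0$, also $M$. Let $h$ be a Lipschitz function of $u_j$ supported in the interior of $J$. Write $h=\phi(g_j^*)$ on $J$, where $\phi$ is Lipschitz and supported in the interior of $g_j^*(J)$, and put $\hat h=\phi(\hat g_j)1_J$.

By Lemma A.3, $\sup|\hat h-h|=O_p(n^{-2/9})$, and $\hat h$ vanishes at the ends of $J$. So $\hat g_n+s\hat h\in\mathcal G_n$ for small $|s|$, whence $\mathbb N_n\hat h=\mu_n(\hat he^{\hat g_n})$. The functions in this equation lie in a class with bracketing entropy $O(1/u)$. Therefore $\nu(\hat h(e^f-1))=O_p(n^{-1/2})$, and
$$\nu(hf)=O_p\big(n^{-1/2}+n^{-2/9}\|f\|+\|f\|^2\big)=o_p(n^{-1/3}).$$
The same holds when $h$ is a coordinate of $w$, because the estimate of $\beta$ is interior.

These functions $h$ span a dense subspace of the Hilbert space of additive functions in $L_2(\nu)$. In that space $n^{1/3}f$ is bounded in probability. Hence continuous linear functionals of $n^{1/3}f$ tend to zero in probability, uniformly over norm-compact sets of functionals. By (H1), the conditional densities of $\nu$ given $u_j=x'$ depend continuously on $x'$. Using also $\|f_{-j}\|^2=O_p(n^{-2/3})$, we obtain
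$$\bar\beta=o_p(n^{-1/3}),\qquad\sup_{x'}\Big|\int(e^{f_{-j}}-1)\,d\nu(\cdot\mid u_j=x')\Big|=o_p(n^{-1/3}).\tag{A.9}$$

*Step 2: level sets.* Fix $j$ and an admissible value $x$ of $u_j$, and choose $J$ as above with $x$ in its interior. Suppose that $g_j^*$ increases on $J$; the other case follows by reflection. Fix $c\in\mathbb R$, and put
$$\theta=g_j^*(x)+cn^{-1/3},\qquad\tilde g=g_j^*+\bar g_j,\qquad A_\theta=\{x'\in J:\tilde g(x')>\theta\}.$$
For intervals $A\subset J$, viewed as sets of values of $u_j$, let
$$S(A)=\mathbb N_n1_A-\mu_n\big(1_Ae^{\hat g_n-\tilde g+\theta}\big).$$
We claim that $A_\theta$ maximizes $S$ over the upper subintervals of $J$.

Let $\phi_\epsilon$ rise linearly from 0 at $\theta$ to 1 at $\theta+\epsilon$, and be constant elsewhere. For an upper subinterval $A$ and small $\epsilon$, both $1_A\{1-\phi_\epsilon(\tilde g)\}$ and $-1_{J\setminus A}\phi_\epsilon(\tilde g)$ are feasible directions at $\hat g_n$. Write down the two first-order inequalities and let $\epsilon\to0$. This gives
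$$\mathbb N_n1_{A\setminus A_\theta}\le\mu_n(1_{A\setminus A_\theta}e^{\hat g_n}),\qquad\mathbb N_n1_{A_\theta\setminus A}\ge\mu_n(1_{A_\theta\setminus A}e^{\hat g_n}).$$
Since $\tilde g\le\theta$ on the first set and $\tilde g>\theta$ on the second, $S(A\setminus A_\theta)\le0\le S(A_\theta\setminus A)$. The claim follows.

Let $x+\hat sn^{-1/3}$ be the left end of $A_\theta$. Then
$$\{\hat s<0\}\subset\{n^{1/3}\bar g_j(x)>c\}\subset\{\hat s\le0\}.\tag{A.10}$$
Let $J_s$ be the interval between $x$ and $x+sn^{-1/3}$. By the claim, $\hat s$ minimizes $\Gamma_n(s)=n^{2/3}\operatorname{sgn}(s)S(J_s)$ up to an error $O(n^{-1/3})$ from the end points. By Lemma A.3, $|\hat s|\le n^{2/15}$.

*Step 3: the local process.* Put $k=e^{\hat g_n-\tilde g+\theta}-e^{g^*}=e^{g^*}(e^{\theta-g_j^*+f_{-j}}-1)$, and
$$\mathbb B_n(s)=n^{2/3}\operatorname{sgn}(s)\{\mathbb N_n1_{J_s}-\mu_n(1_{J_s}e^{g^*})\}.$$
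Then
$$\Gamma_n(s)=\mathbb B_n(s)-n^{2/3}\operatorname{sgn}(s)\{\mu(1_{J_s}k)+(\mu_n-\mu)(1_{J_s}k)\}.$$

For $|s|\le n^{2/15}$, the interval $J_s$ lies in a window of length $2n^{-1/5}$, and $f_{-j}$ does not depend on $u_j$. On the event $\|f_{-j}\|\le n^{-1/5}$, the functions $1_{J_s}k$ therefore lie in a fixed bounded class with norms at most $Cn^{-3/10}$ and bracketing entropy at most $Cn^{-1/10}/u$. The same bounds hold for their integrals over $[0,T]$, as functions of $X$. By (A.7), with $\tilde J\le Cn^{-1/5}$,
$$\sup_{|s|\le n^{2/15}}|(\mu_n-\mu)(1_{J_s}k)|=O_p(n^{-7/10})=o_p(n^{-2/3}).$$
Evaluating $\mu(1_{J_s}k)$ by (A.9), we find that, uniformly in $|s|\le n^{2/15}$,
$$\Gamma_n(s)=\mathbb B_n(s)+\nu_j(x)\{\tfrac12g_j^{*\prime}(x)s^2-cs\}+o_p(1)(1+s^2).$$

Doob's inequality gives $E\sup_{|s|\le r}|\mathbb B_n(s)|\le C\sqrt r$. For $j=0$ we use the counting process martingale. For $j\ge1$ we condition on the covariates and order the individuals by $Z_j$. Summing this bound over dyadic $r$ shows that $\hat s=O_p(1)$.

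The process $\mathbb B_n$ is a sum of i.i.d. centered terms of size $O(n^{-1/3})$, with covariance $n^{1/3}\nu(J_s\cap J_{s'})$ for $s,s'$ of the same sign and zero otherwise. Each term is a difference of two processes that are monotone in $s$. By the bracketing central limit theorem (VW, Theorem 2.11.23), $\mathbb B_n$ converges to $\sqrt{\nu_j(x)}\,\mathbb B$ on compact sets. Covariances between the processes for distinct pairs $(j,x)$ are $O(n^{-1/3})$, so their limits are independent.

The argmax theorem (VW, Theorem 3.2.2) and Brownian scaling now give, jointly for finitely many pairs $(j,x)$,
$$\hat s\to_d\frac c{g_j^{*\prime}(x)}+\Big(\frac4{\nu_j(x)g_j^{*\prime}(x)^2}\Big)^{1/3}\mathbb Z_{j,x}.\tag{A.11}$$
The law of $\mathbb Z$ is symmetric and continuous. So (A.9), (A.10) and (A.11) give the stated limit.

*Step 4: conditioning.* Tightness and all $O_p$ and $o_p$ statements persist under $P(\cdot\mid E_n)$. It remains to show that the finite-dimensional limits of the processes $\mathbb B_n$ are unchanged.

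Write $\mathbb B_n(s)=n^{-1/3}\sum_i\zeta(X_i)$. Replace each exceptional individual by an independent draw from the regular law. The new sample $X_1'',\dots,X_n''$ is i.i.d. and independent of $\mathcal E_n$. By (H1),
$$P({\rm exc})=O(\delta_n),\qquad E'\zeta^2=O(n^{-1/3}),\qquad E(\zeta^21_{\rm exc})=O(\delta_nn^{-1/3}).$$
Hence $n^{-1/3}\sum_i\{\zeta(X_i)-\zeta(X_i'')\}$ has variance $O(\delta_n)$. Up to a nonrandom term and an $o_p(1)$ term, $\mathbb B_n(s)$ is thus a function of the new sample, whose law is not affected by conditioning on $E_n$. ∎

**Proof of Theorem 4.3.** By Theorem 4.2 and the delta method, $n^{1/3}\{\psi(\hat g_n)-\psi(g^*)\}$ converges to a nonzero linear combination of independent copies of $\mathbb Z$. This limit is symmetric and continuous, and it also holds given any $E_n\in\mathcal E_n$ with $\liminf P(E_n)>0$.

It follows that $P(\psi(\hat g_n)\le\psi(g^*)\mid\mathcal E_n)\to1/2$ in probability. Otherwise, along a subsequence, we could take for $E_n$ the event that this probability exceeds $1/2+\epsilon$, or the event that it is below $1/2-\epsilon$. Coverage now follows from Theorem 4.1 and Corollary 3.1(a).

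For the threshold, let $z^*=\psi(g^*)$. If $\hat g_1(z^*)-\hat g_1(z_0)>c$, then $\psi(\hat g_n)\le z^*$; otherwise $\psi(\hat g_n)\ge z^*$. By the case just treated, both events have conditional probability tending to $1/2$. So Corollary 3.1(a) applies again.

To bound the length, consider all $g$ with $2\{\ell_n(\hat g_n)-\ell_n(g)\}\le c_\alpha^2$. By Lemma A.3 they lie in $\mathcal G_n^\circ$ with probability tending to one. By (A.6) and (A.8), the $L_2$ norm of $g-\hat g_n$ on the box $\{u:u_j\in K_j,\ j\ge1\}$ is uniformly $O_p(n^{-1/2})$. Decompose $g-\hat g_n$ orthogonally on this box. The linear part and the centered components $e_j$ all have norm $O_p(n^{-1/2})$.

Let $x$ be admissible, with $g_j^*$ increasing near $x$. Averaging the monotone function $g_j$ over $[x,x+n^{-1/3}]$ and over $[x-n^{-1/3},x]$ gives
$$|e_j(x)|\le n^{1/6}\|e_j\|+\hat g_j(x+n^{-1/3})-\hat g_j(x-n^{-1/3}).$$
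The last difference is $O_p(n^{-1/3})$, because by (A.11) we have $\hat s>1$ with high probability when $c$ is large, and $\hat s<-1$ when $-c$ is large. The decreasing case is the same. Together with Theorem 4.2, this shows that $g(u^i)-g^*(u^i)=O_p(n^{-1/3})$ uniformly in $g$. Differentiability of $\Psi$ completes the proof. ∎
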